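\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\def\cA{\mathcal{A}}
\def\cH{\mathcal{H}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\eps{\varepsilon}
\newcommand{\regret}{\textnormal{Regret}}

\title{Honest Propensities in Multi-Armed Bandits:\\
The Iterated Logarithm Is Paid Once}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bandit experiments are often stopped when one arm's assignment probability, or propensity, reaches $95\%$, and that number is read as a confidence level. We determine what it costs in regret to make this reading correct in the frequentist sense, for $K$ arms with means in $[-1,1]$ and $1$-sub-Gaussian noise. We convert any bandit policy into one whose propensities are valid confidence statements at all times and at every error level below $1/8$. The conversion needs no horizon. It at most doubles the regret and adds $O(\sqrt{T(K+\log\log T)})$, so the iterated logarithm is added to the number of arms instead of multiplying it. As a guarantee over all horizons, this rate is optimal. On Gaussian instances the conversion also preserves the Lai--Robbins constant. For a single stopping threshold $1-\delta>1/2$ and error probability $\alpha\in(0,1-1/K]$, we find the exact price: the infimum over policies of the upper limit of worst-case regret divided by $\sqrt{T\log\log T}$ is $(1-\frac{K\alpha}{K-1})\sqrt{2\delta/(1-\delta)}$. In particular, under any horizon-free policy with $O(\sqrt T)$ worst-case regret, the stopping rule is in the worst case no more reliable than a random guess.
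\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a decision maker repeatedly chooses among $K$ arms with unknown mean rewards. The best possible regret over $T$ rounds is well understood. It is of order $\sqrt{KT}$ in the worst case \citep{audibert}, and logarithmic with a known constant on each fixed instance \citep{lai}.

Thompson sampling (TS) is popular for a reason beyond regret. It plays each arm with the posterior probability that the arm is best, so one number both allocates traffic and reports evidence \citep{scott,russo}. \citet{dats} argued that this number should rest on inference that is valid for adaptively collected data. Their doubly-adaptive Thompson sampling (DATS) is driven by the adaptively weighted estimator of \citet{luedtke} and \citet{hadad}. Because that estimator needs propensities that stay away from zero, DATS keeps a floor under every arm until the arm is eliminated. They state a regret bound of $O(K^2\sqrt{T\log T})$ for a known horizon. In their experiments, the best arm counts as identified with $95\%$ confidence once some propensity reaches $0.95$.

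The floor and the stopping rule rely on the same property: an optimal arm should be unlikely ever to receive a small propensity. We call a policy with this property \emph{honest}. Asymptotic normality at a fixed time does not provide it, since a statistic that is watched continuously can be sampled to a foregone conclusion \citep{anscombe}. This paper asks whether a policy can be honest and still have optimal regret.

\subsection{Our Contributions}

Throughout, means lie in $[-1,1]$ and the noise is $1$-sub-Gaussian. We write $\ell_T=\log(2+\log_2T)$, so that $\ell_T\sim\log\log T$.

First, we give a procedure that makes any base policy honest at all error levels below $1/8$. Its regret is at most twice that of the base policy plus $20\sqrt{T(K+\ell_T)}$, at every $T$ (Theorem~\ref{thm:main}). Measured uniformly over horizons, this order is optimal in both $K$ and $T$ (Corollary~\ref{cor:minimax}). Honesty therefore costs only a constant factor in worst-case regret until $T$ is doubly exponential in $K$.

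Second, on Gaussian instances the procedure preserves Lai--Robbins optimality (Theorem~\ref{thm:lr}). One policy can thus be honest, have the optimal worst-case rate among honest policies, and have the optimal instance-dependent constant. When the best arm is unique, the same policy identifies it at asymptotically the least possible regret (Corollary~\ref{cor:stop}).

Third, for a single threshold we find the exact trade-off between the error of the stopping rule and the leading term of the regret (Theorem~\ref{thm:exact}). It follows that no estimator or prior can make the rule reliable while keeping $O(\sqrt T)$ worst-case regret at all horizons (Corollary~\ref{cor:guess}).

Several lines of earlier work are close. Time-uniform tests come from the mixture martingales of \citet{robbins}. \citet{farrell} showed that such tests must pay an iterated logarithm, and our lower bound adapts his idea of spreading the error probability over scales. The usual way to protect the best arm gives each arm its own time-uniform confidence bound \citep{evendar,jamieson}. For elimination at one fixed level, the standard analysis of this approach gives regret of order $\sqrt{KT\log(K\log T)}$. \citet{chenli} and \citet{chenliqiao} discovered that, in the sample complexity of best-arm identification, an unbounded iterated logarithm is needed only for the smallest gap. That is the closest precedent for our additive rate. Their bounds concern a fixed confidence level, carry further factors that depend on $K$, and do not address regret or propensities.

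One can also keep the policy and stop with a separate statistic or a time-dependent threshold \citep{garivier,shang}. This gives a correct final answer, but it does not calibrate the propensities or keep the best arm's propensity away from zero. Our lower bound is specific to the propensity rule. \citet{joseph} study a different time-uniform constraint on propensities, which forbids ever favouring a worse arm over a better one, and obtain regret $\tilde O(\sqrt{K^3T})$. \citet{degenne} and \citet{yang} study the regret spent on identifying the best arm. Recent work obtains asymptotic fixed-time inference under TS \citep{han,yan}, and optimal asymptotic regret from e-values \citep{evalues}.

\section{Problem Formulation}

There are $K\ge2$ arms, forming the set $\cA$. Arm $a$ produces i.i.d.\ rewards $r$ with mean $\mu_a\in[-1,1]$ and $\bE e^{\eta(r-\mu_a)}\le e^{\eta^2/2}$ for all real $\eta$. An instance is \emph{Gaussian} if its rewards are normal with variance one. Let $\mu^*=\max_a\mu_a$ and $\Delta_a=\mu^*-\mu_a$.

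In round $t$ the policy plays $a_t$ and observes $r_t$. The history $\cH_{t-1}$ contains an initial random seed and all earlier arms, rewards and internal random draws. The propensity of arm $a$ is $\pi_{t,a}=\bP(a_t=a\mid\cH_{t-1})$, and $\pi_t(S)=\sum_{a\in S}\pi_{t,a}$. We write $n_{t,a}$ and $\bar r_{t,a}$ for the number of pulls and the sample mean of arm $a$ after $t$ rounds, with $\bar r_{t,a}=0$ before the first pull. Regret is taken in expectation:
\[
\regret(T,\pi)=\bE\sum_{t=1}^T\Delta_{a_t}.
\]

For $\delta\in(0,1/2)$, the \emph{propensity rule} stops at
\[
\tau_\delta=\inf\{t:\max_a\pi_{t,a}\ge1-\delta\}
\]
and declares the maximizing arm $\hat a$. Its \emph{error} is $\bP(\tau_\delta<\infty,\ \Delta_{\hat a}>0)$. The declaration does not interrupt the policy, which keeps running and accruing regret.

\begin{definition}
A policy is \emph{honest} if, for every instance, every optimal arm $a^*$ and every $\delta\in(0,1/8)$,
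\begin{equation}\label{eq:honest}
\bP\Big(\pi_t(S)\ge1-\frac{\delta}{|S|}\ \text{ for some $t$ and some nonempty }S\subseteq\cA\setminus\{a^*\}\Big)\le\delta.
\end{equation}
\end{definition}

Taking $|S|=1$ shows that the propensity rule has error at most $\delta$. Taking $|S|=K-1$ shows that $(K-1)\pi_{t,a}$ is an anytime-valid $p$-value, at levels below $1/8$, for the hypothesis that $a$ is optimal. Some dependence on $|S|$ is unavoidable, because the average propensity is $1/K$.

\subsection{Baseline Algorithms and Known Bounds}\label{sec:base}

We call a policy \emph{asymptotically optimal} if
\[
\frac{\regret(T,\pi)}{\log T}\to\sum_{a:\Delta_a>0}\frac{2}{\Delta_a}
\]
for unit-variance normal rewards with arbitrary real means. We use the following published facts.

\begin{itemize}
\item[(F1)] MOSS with horizon $n$ has regret at most $39\sqrt{Kn}+\sum_a\Delta_a$ \citep[Theorem 9.1]{ls}. Regret is also at most $2n$. Restarting MOSS at doubling times therefore gives a deterministic policy with regret at most $C_0\sqrt{KT}$ for all $T$, where $C_0$ is universal.
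\item[(F2)] For $T\ge K$, every policy has regret at least $\sqrt{(K-1)T}/27$ on some Gaussian instance \citep[Theorem 15.2]{ls}.
\item[(F3)] The TS variant ExpTS$^+$ needs no horizon, is asymptotically optimal, and has regret $O(\sqrt{KT})$ on Gaussian instances \citep{jin}.
\item[(F4)] An asymptotically optimal policy satisfies $\bP(n_{T,a}\ge(1-\eps)2\Delta_a^{-2}\log T)\to1$ for every $\eps>0$ and every suboptimal arm of a Gaussian instance \citep[Theorem 2]{lai}.
\end{itemize}

\section{Audited Sampling}

\subsection{Motivation}

An honest policy must keep sampling an arm until it has evidence that the arm is not optimal. Evidence can be gathered by betting that the arm will do worse than a competitor. If the arm is optimal, the bettor's wealth is a supermartingale, so large wealth is evidence against the arm. The right bet size depends on the unknown gap, and the iterated logarithm is the cost of learning that size. With $K$ separate bettors the cost is paid $K$ times.

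We use one bettor who keeps $K$ accounts. The bet size is learned from the comparisons of all arms together, and each gain or loss is credited to the arm being tested. Every account is a valid test, since validity does not depend on how the bet was chosen. Moreover, the product of the accounts is the bettor's total wealth. An account is closed when it reaches a threshold, so the total wealth is bounded. A good bettor with bounded wealth cannot have seen a large cumulative difference in rewards, and this difference is the regret caused by testing. The last step is the duality between wealth and regret that is familiar from coin betting \citep{orabona}.

\subsection{Algorithm}

A \emph{pool} is specified by a level $\alpha\in(0,1)$ and a probability mass function $w$ on a countable subset of $(0,1)$. Let
\[
F(x,v)=\sum_\eta w(\eta)\exp(\eta x-\eta^2v/2).
\]
The pool starts with totals $(x,v)=(0,0)$, accounts $e_a=1$, and survivor set $C=\cA$. It processes a \emph{record} $(a,z,u)$, where $a\in C$, $z\in\mathbb R$ and $u\ge0$, in two steps.
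\begin{enumerate}
\item Multiply $e_a$ by $F(x+z,v+u)/F(x,v)$.
\item If now $e_a\ge1/\alpha$, remove $a$ from $C$ and leave $(x,v)$ unchanged. Otherwise replace $(x,v)$ by $(x+z,v+u)$.
\end{enumerate}

Algorithm~\ref{alg} runs one pool for each \emph{tier} $j\ge1$. Pool $j$ has level $\alpha_j=2^{-j-4}$, weights $w(2^{-k})=1/(k(k+1))$ for $k\ge1$, and survivor set $C_j$. The algorithm also uses an ordinary confidence screen, whose only purpose is to secure the Lai--Robbins constant. Let
\[
\rho_j(n)=\sqrt{\frac2n\log\frac{Kn(n+1)}{\alpha_j}},\qquad\rho_j(0)=\infty.
\]
The arms \emph{eligible} in tier $j$ at round $t$ are
\begin{equation}\label{eq:eligible}
E_{t,j}=\Big\{a\in C_j:\ \bar r_{t-1,a}+\rho_j(n_{t-1,a})\ge\max_b\big[\bar r_{t-1,b}-\rho_j(n_{t-1,b})\big]\Big\}.
\end{equation}
The base policy $\pi^0$ is described by its propensities as a function of the arms and rewards that it has been shown.

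\begin{algorithm}[h]
\caption{Audited Sampling}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} a base policy $\pi^0$.
\FOR{$t=1,2,\dots$}
\STATE Independently draw a proposal $B_t$ from $\pi^0$, a tier $J_t$ with $\bP(J_t=j)=2^{-j}$, and a fair coin.
\IF{$E_{t,J_t}$ is empty}
\STATE Play $B_t$, show $(B_t,r_t)$ to $\pi^0$, and set $z_t=0$.
\ELSE
\STATE Draw $A_t$ uniformly from $E_{t,J_t}$.
\STATE On heads, play $B_t$, show $(B_t,r_t)$ to $\pi^0$, and set $z_t=r_t$.
\STATE On tails, play $A_t$ and set $z_t=-r_t$.
\STATE Send the record $(A_t,z_t,2)$ to pool $J_t$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Up to a factor of two, $z_t$ is the inverse-propensity estimate of $\mu_{B_t}-\mu_{A_t}$. Each round touches one pool, and a pool need not be created until its tier is drawn.

A round whose outcome is shown to $\pi^0$ is a \emph{base round}. Any other round is an \emph{audit pull}. Given the past, whether a round is a base round is independent of $B_t$, and has probability at least $1/2$. The sequence of base rounds therefore has the law of a stand-alone run of $\pi^0$.

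\section{Finite-Time Regret Guarantees}

\begin{theorem}\label{thm:main}
For every base policy $\pi^0$, the policy $\pi$ of Algorithm~\ref{alg} is honest. On every instance and for every $T$,
\[
\regret(T,\pi)\le2\,\regret(T,\pi^0)+20\sqrt{T(K+\ell_T)}.
\]
\end{theorem}

The proof rests on two properties of a pool.

\begin{lemma}\label{lem:pool}
Consider a pool with level $\alpha$ and weights $w$.
\begin{enumerate}
\item[(i)] Suppose that the arm of each record is chosen before its values $(z,u)$ are generated. Suppose also that whenever this arm is $a^*$, the conditional expectation of $\exp(\eta z-\eta^2u/2)$, given everything chosen so far, is at most $1$ for all $\eta>0$. Then $a^*$ is ever removed with probability at most $\alpha$.
\item[(ii)] For every finite sequence of records with values $(z_i,u_i)$, and every $\eta$ with $w(\eta)>0$,
\[
\sum_iz_i\le\frac\eta2\sum_iu_i+\frac{K\log(1/\alpha)+\log(1/w(\eta))}{\eta}+\Big(K\sum_iz_i^2\Big)^{1/2}.
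\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The multiplier $F(x+z,v+u)/F(x,v)$ is an average of $\exp(\eta z-\eta^2u/2)$ over $\eta$. The averaging weights are proportional to $w(\eta)\exp(\eta x-\eta^2v/2)$ and are known before $(z,u)$ is generated. Hence $e_{a^*}$ is a nonnegative supermartingale started at $1$. By Ville's inequality, it reaches $1/\alpha$ with probability at most $\alpha$.

(ii) Call a record \emph{retained} if it causes no removal. The multipliers of all retained records telescope to $F(x,v)/F(0,0)=F(x,v)$. The multipliers of the retained records of a single arm have product below $1/\alpha$. Therefore
\[
w(\eta)\exp(\eta x-\eta^2v/2)\le F(x,v)\le\alpha^{-K}.
\]
Here $x$ is the sum of the retained $z_i$, and $v\le\sum_iu_i$. Solving for $x$ gives the first two terms of the bound. At most $K$ records are not retained, and the Cauchy--Schwarz inequality bounds their sum by the third term.
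\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Honesty.} Fix an optimal arm $a^*$. Condition on $\cH_{t-1}$, $J_t$, $B_t$ and the event $A_t=a^*$. For $\eta>0$, the conditional expectation of $e^{\eta z_t}$ is at most
\[
\tfrac12e^{\eta^2/2}\big(e^{\eta\mu_{B_t}}+e^{-\eta\mu^*}\big)\le e^{\eta^2/2}\cosh(\eta\mu^*)\le e^{\eta^2}.
\]
Since $u=2$, Lemma~\ref{lem:pool}(i) shows that $a^*$ ever leaves $C_j$ with probability at most $\alpha_j$.

The mean of the first $n$ rewards of an arm deviates by more than $\rho_j(n)$ in a given direction with probability at most $\alpha_j/(Kn(n+1))$. Take a union bound over $n$, over downward deviations of $a^*$, and over upward deviations of the other arms. It shows that $a^*$ ever fails the inequality in \eqref{eq:eligible} with probability at most $\alpha_j$. Thus, with probability at least $1-2^{-j-3}$, we have $a^*\in E_{t,j}$ for all $t$.

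Given $\delta<1/8$, choose $j\ge1$ with $2^{-j-3}\le\delta<2^{-j-2}$. Let $S$ be nonempty with $a^*\notin S$. If $a^*\in E_{t,j}$, then at least a fraction $1/(|S|+1)$ of $E_{t,j}$ lies outside $S$. Hence
\[
1-\pi_t(S)\ge2^{-j}\cdot\frac12\cdot\frac1{|S|+1}\ge\frac{2^{-j-2}}{|S|}>\frac{\delta}{|S|}.
\]
This proves \eqref{eq:honest}.

\emph{Regret.} Consider a round that produces a record, and condition on $\cH_{t-1},J_t,B_t,A_t$. The mean of $z_t$ is $(\mu_{B_t}-\mu_{A_t})/2$, and the mean of $\Delta_{a_t}$ is $\Delta_{B_t}+(\mu_{B_t}-\mu_{A_t})/2$. In every other round, $a_t=B_t$ and $z_t=0$. Consequently
\begin{equation}\label{eq:decomp}
\regret(T,\pi)=\bE\sum_{t\le T}\Delta_{B_t}+\sum_{j\ge1}Z_j,
\qquad Z_j:=\bE\sum_{t\le T:\,J_t=j}z_t.
\end{equation}
Given the past and $B_t$, round $t$ is a base round with probability at least $1/2$. There are at most $T$ base rounds by time $T$. The first term of \eqref{eq:decomp} is therefore at most $2\,\regret(T,\pi^0)$.

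Put $T_j=2^{-j}T$ and $H_j=K\log(1/\alpha_j)+2\ell_T$. By time $T$, pool $j$ receives at most $T_j$ records in expectation. Each $z_t$ has conditional mean in $[-1,1]$ and conditional second moment at most $2$. If $T_j\le H_j$, then $Z_j\le T_j\le\sqrt{T_jH_j}$.

If $T_j>H_j$, let $y=\sqrt{H_j/T_j}<1$ and choose $k\ge1$ with $\eta=2^{-k}\in[y/2,y)$. Then $k\le1+\log_2T$, so $\log(1/w(\eta))\le2\ell_T$. Take expectations in Lemma~\ref{lem:pool}(ii), and use Jensen's inequality and $H_j\ge2K$:
\[
Z_j\le\eta T_j+\frac{H_j}{\eta}+\sqrt{2KT_j}\le\frac72\sqrt{T_jH_j}.
\]
Finally, $\sum_j2^{-j/2}=1+\sqrt2$, and the mean of $j$ under weights proportional to $2^{-j/2}$ is $2+\sqrt2$. By Jensen's inequality,
\[
\sum_jZ_j\le\frac72(1+\sqrt2)\sqrt{T\big((6+\sqrt2)K\log2+2\ell_T\big)}\le20\sqrt{T(K+\ell_T)}.\qedhere
\]
\end{proof}

The pools do not use stationarity. Suppose the screen is omitted, so that $E_{t,j}=C_j$, and the means $\mu_{t,a}\in[-1,1]$ vary with $t$. The same proof gives \eqref{eq:honest} for any arm that is best in every round. It also gives $\bE\sum_{t\le T}(\mu_{t,B_t}-\mu_{t,a_t})\le20\sqrt{T(K+\ell_T)}$.

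On a fixed instance, the audit pulls are negligible next to the exploration that the base policy performs anyway. The next theorem is proved in Supplementary Section~\ref{sec:lr}.

\begin{theorem}\label{thm:lr}
If $\pi^0$ is asymptotically optimal, then on every Gaussian instance Algorithm~\ref{alg} satisfies
\[
\limsup_{T\to\infty}\frac{\regret(T,\pi)}{\log T}\le\sum_{a:\Delta_a>0}\frac2{\Delta_a}.
\]
\end{theorem}

By (F3), auditing ExpTS$^+$ gives an honest policy that attains both this constant and regret $O(\sqrt{T(K+\ell_T)})$ on Gaussian instances.

\subsection{The Exact Price of the Stopping Rule}

The term $\sqrt{T\ell_T}$ is needed even if we ask for just one reliable threshold. In that case we can find its coefficient.

\begin{theorem}\label{thm:exact}
Let $\delta\in(0,1/2)$, $\alpha\in(0,1-1/K]$ and $\eps>0$, and put
\[
\kappa=\Big(1-\frac{K\alpha}{K-1}\Big)\sqrt{\frac{2\delta}{1-\delta}}.
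\]
\begin{enumerate}
\item[(a)] There is a policy for which $\tau_\delta$ has error at most $\alpha$ on every instance and, on every instance and for every $T$,
\[
\regret(T,\pi)\le(\kappa+\eps)\sqrt{T\ell_T}+C\sqrt{KT}.
\]
The constant $C$ depends only on $\delta$, $\alpha$ and $\eps$.
\item[(b)] There is $T_0=T_0(\delta,\eps)$ with the following property. Suppose that, under a policy $\pi$, the rule $\tau_\delta$ has error at most $\alpha$ on every Gaussian instance. Then for each $T\ge T_0$ there are a time $t\in[\sqrt T,T]$ and a Gaussian instance with
\[
\regret(t,\pi)\ge(\kappa-\eps)\sqrt{t\ell_T}.
\]
\end{enumerate}
Consequently, taking the infimum over policies whose error is at most $\alpha$ on every instance,
\[
\inf_\pi\ \limsup_{T\to\infty}\ \sup_{\textnormal{instances}}\ \frac{\regret(T,\pi)}{\sqrt{T\log\log T}}=\kappa.
\]
\end{theorem}

The proof is in Supplementary Sections~\ref{sec:upper} and~\ref{sec:lower}. The number of arms enters $\kappa$ only through the error $1-1/K$ of a blind guess. As $\alpha\to0$, the price tends to $\sqrt{2\delta/(1-\delta)}$ for every $K$.

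\begin{corollary}\label{cor:guess}
Suppose a policy has worst-case regret $o(\sqrt{T\log\log T})$ over Gaussian instances as $T\to\infty$. Then for every $\delta\in(0,1/2)$, the supremum of the error of $\tau_\delta$ over Gaussian instances is at least $1-1/K$. This remains true if the rule ignores any fixed number of initial rounds.
\end{corollary}

\begin{proof}
Otherwise Theorem~\ref{thm:exact}(b) applies with $\kappa>0$ and contradicts the regret bound. The ignored rounds are treated at the end of Section~\ref{sec:lower}.
\end{proof}

\begin{corollary}\label{cor:minimax}
There are universal constants $c,C>0$ such that, for all $T\ge K\ge2$,
\[
c\sqrt{K+\ell_T}\le\inf_{\pi\ \textnormal{honest}}\ \max_{t\le T}\ \sup_{\textnormal{instances}}\ \frac{\regret(t,\pi)}{\sqrt t}\le C\sqrt{K+\ell_T}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} and (F1) give the upper bound. Fact (F2) gives a lower bound of order $\sqrt K$. Theorem~\ref{thm:exact}(b) with $\delta=\alpha=\eps=1/10$ has $\kappa>0.37$. It gives a lower bound of order $\sqrt{\ell_T}$ once $T$ exceeds a universal constant. For smaller $T$, $\ell_T$ is bounded and the first lower bound suffices.
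\end{proof}

\subsection{Consequences for Identification and Inference}

\begin{corollary}\label{cor:stop}
Run Algorithm~\ref{alg} with an asymptotically optimal base policy on a Gaussian instance with a unique optimal arm and $\mu^*<1$. Let $T_\delta=\lceil\delta^{-1}\log^2(1/\delta)\rceil$. As $\delta\to0$, we have $\bP(\tau_\delta\le T_\delta)\to1$, and the expected regret up to time $\min(\tau_\delta,T_\delta)$ is at most
\[
(1+o(1))\sum_{a:\Delta_a>0}\frac{2\log(1/\delta)}{\Delta_a}.
\]
The leading term cannot be improved by any family of procedures that halt almost surely, have error at most $\delta$ on all Gaussian instances, and declare an arm with probability $1-o(1)$ on this instance.
\end{corollary}

\begin{proof}
On $\{\tau_\delta>T\}$ we have $\sum_{t\le T}(1-\pi_{t,a^*})>\delta T$. Markov's inequality gives
\[
\bP(\tau_\delta>T)\le\frac{\regret(T,\pi)}{\delta T\min_{a\ne a^*}\Delta_a}.
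\]
The first two claims follow from Theorem~\ref{thm:lr} at $T=T_\delta$.

For the last claim we use Lemma~1 of \citet{kaufmann}. It says that, for two instances, the sum over arms of expected pulls times Kullback--Leibler divergence is at least the binary divergence between the probabilities of any event determined at the stopping time. Raise $\mu_a$ to just above $\mu^*$, and take the event that $a^*$ is declared. Its probability changes from $1-o(1)$ to at most $\delta$. So arm $a$ is pulled at least $(2-o(1))\Delta_a^{-2}\log(1/\delta)$ times in expectation.
\end{proof}

Honesty also supplies, for optimal arms, the positivity that the estimator in DATS needs. That estimator is
\[
\hat\mu_{T,a}=\frac{\sum_{t\le T}\sqrt{\pi_{t,a}}\,\hat\Gamma_{t,a}}{\sum_{t\le T}\sqrt{\pi_{t,a}}},
\qquad
\hat\Gamma_{t,a}=\bar r_{t-1,a}+\frac{\mathbf 1\{a_t=a\}}{\pi_{t,a}}(r_t-\bar r_{t-1,a}).
\]

\begin{corollary}
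Under an honest policy, let $a$ be any optimal arm, unique or not, with reward variance $\sigma_a^2$. Then $W_T=T^{-1/2}\sum_{t\le T}\sqrt{\pi_{t,a}}$ is almost surely of exact order $\sqrt T$, and $W_T(\hat\mu_{T,a}-\mu_a)$ converges in distribution to $\mathcal N(0,\sigma_a^2)$.
\end{corollary}

\begin{proof}
Letting $\delta\to0$ in \eqref{eq:honest} shows that $\inf_t\pi_{t,a}>0$ almost surely. This gives the first claim, and also $\bar r_{t,a}\to\mu_a$. The rest is the argument of \citet{luedtke}. The martingale differences $\sqrt{\pi_{t,a}}(\hat\Gamma_{t,a}-\mu_a)$ have conditional variances
\[
\sigma_a^2+(1-\pi_{t,a})(\bar r_{t-1,a}-\mu_a)^2\to\sigma_a^2.
\]
Their conditional fourth moments are $O\big((1+\bar r_{t-1,a}^4)/\pi_{t,a}\big)$, which is almost surely bounded in $t$. The conditional Lindeberg condition follows, and the martingale central limit theorem applies.
\end{proof}

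\section{Conclusion}

A bandit policy can use one set of numbers both to allocate traffic and to state frequentist confidence. In the worst case this costs one iterated logarithm, shared by all arms. On a fixed Gaussian instance it costs nothing to first order. We found the exact worst-case constant for a single threshold. For all levels at once we found the optimal rate, and the constant is open. Our results are theoretical, and the numerical constants in Algorithm~\ref{alg} have not been tuned.

\section{Societal Impact}

Decisions about products and treatments are sometimes justified by a reported probability of being best. Corollary~\ref{cor:guess} shows that, when arms are close, such a report can greatly overstate the frequentist evidence. Honest propensities prevent this, at the cost of assigning more participants to arms that look worse but have not been ruled out. When a small difference between arms does not matter, an experimenter may reasonably prefer a weaker guarantee.

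\newpage
\appendix
\section{Supplementary Proofs}

\subsection{Proof of Theorem~\ref{thm:lr}}\label{sec:lr}

The base rounds contribute at most $\regret(T,\pi^0)$. It suffices to show that each suboptimal arm receives $o(\log T)$ audit pulls in expectation.

Let $N_a(s)$ be the number of pulls of arm $a$ in the first $s$ base rounds. Let $U(s)=\sum_{a:\Delta_a>0}N_a(s)$, and put $c_a=2/\Delta_a^2$. By (F4) and bounded convergence, the negative part of $N_a(s)/\log s-c_a$ tends to zero in $L^1$. Asymptotic optimality then forces the positive parts to do the same. Hence
\begin{equation}\label{eq:L1}
N_a(s)/\log s\to c_a\quad\text{in }L^1
\end{equation}
for every suboptimal $a$. In particular, the family $\{U(s)/\log s\}_{s\ge2}$ is uniformly integrable.

Let $s(t)$ be the number of base rounds before round $t$. It is at least the number of heads in $t-1$ tosses, so $\sum_t\bP(s(t)<t/3)<\infty$.

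Fix a suboptimal arm $a$ and $\eps\in(0,1)$. Choose $\gamma>0$ such that
\begin{equation}\label{eq:gamma}
2\gamma+\Delta_a\sqrt{\frac{1+\eps/2}{1+\eps}}<\Delta_a.
\end{equation}
Each audit pull of $a$ at a round $t\le T$ falls into at least one of four cases.

\emph{Case 1: $n_{t-1,a}<(1+\eps)c_a\log t$.} There are always at most $2c_a\log T+1$ such pulls. Consider the event
\[
G_T=\big\{N_a(s(t))\ge c_a\log t-2\eps c_a\log T\ \text{ for all }t\le T\big\}.
\]
By monotonicity, $G_T$ holds if $N_a(s(\lceil T^{i\eps}\rceil))\ge(i-1)\eps c_a\log T$ for each integer $1\le i\le1/\eps$. By \eqref{eq:L1} and the bound on $s(t)$, each of these finitely many events has probability tending to one. So $\bP(G_T)\to1$.

On $G_T$, a Case 1 pull is preceded by $n_{t-1,a}-N_a(s(t))<3\eps c_a\log T$ audit pulls of $a$. The expected number of Case 1 pulls is therefore at most $(3\eps c_a+o(1))\log T$.

\emph{Case 2: $n_{t-1,a}\ge1$ and $\bar r_{t-1,a}>\mu_a+\gamma$.} Each value of $n_{t-1,a}$ occurs at no more than one pull of $a$. The expected number of these pulls is at most $\sum_ne^{-n\gamma^2/2}=O(1)$.

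\emph{Case 3: no optimal arm has both at least $t/(6K)$ pulls and sample mean at least $\mu^*-\gamma$.} We count all such rounds. Those with $s(t)<t/3$ contribute $O(1)$ in expectation. So do those in which an optimal arm has at least $t/(6K)$ pulls but a sample mean below $\mu^*-\gamma$, because
\[
\sum_tK\sum_{n\ge t/(6K)}e^{-n\gamma^2/2}<\infty.
\]
In each remaining round, the optimal arms together have fewer than $t/6\le s(t)/2$ pulls. Thus $U(s(t))>s(t)/2$, and so $t<6U(T)$.

For an integer $s_0\ge2$, let $D$ be the event that $U(s)>s/2$ for some $s\ge s_0$. The number of remaining rounds is at most $3s_0+6U(T)\mathbf 1_D$. By Markov's inequality,
\[
\bP(D)\le\sum_{i\ge0}\bP\big(U(2^{i+1}s_0)>2^{i-1}s_0\big)=O\Big(\frac{\log s_0}{s_0}\Big).
\]
By uniform integrability, $\sup_{T\ge2}\bE[U(T)\mathbf 1_D]/\log T\to0$ as $s_0\to\infty$. Case 3 therefore contributes $o(\log T)$.

\emph{Case 4: none of the above.} The function $\rho_j(n)$ is decreasing in real $n\ge1$. For large $t$, eligibility of $a$ in tier $j$ therefore requires
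\[
\Delta_a\le2\gamma+\rho_j\big((1+\eps)c_a\log t\big)+\rho_j\big(t/(6K)\big).
\]
Uniformly over $j\le(1+\eps/2)\log_2t$, the right side is at most the left side of \eqref{eq:gamma} plus $o(1)$. Beyond a deterministic time, a Case 4 pull thus requires $J_t>(1+\eps/2)\log_2t$. This has probability at most $2t^{-1-\eps/2}$, which is summable.

Adding the four cases and letting $\eps\to0$ proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:exact}(a)}\label{sec:upper}

Choose $q\in(\delta,1/2)$, an integer $m\ge2$, a level $\alpha'\in(0,\alpha)$, and $\lambda>1$. Constants in $O(\cdot)$ may depend on these four parameters, but not on $K$ or $T$. Use the deterministic base policy of (F1). Use a single pool with level $\alpha'$ and weights $w(\lambda^{-k})$ proportional to $k^{-\lambda}$ for $k\ge1$.

\emph{The block policy.} Divide time into blocks of $m$ rounds. At the start of a block, let $B$ be the arm that the base policy would play next. If the survivor set is contained in $\{B\}$, play $B$ throughout the block. Otherwise let $A$ be the first survivor different from $B$. In each round of the block, independently play $A$ with probability $q$ and $B$ with probability $1-q$. If they are played $m_A$ and $m_B$ times, send the pool the record $(A,z,u)$, where
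\[
z=\frac{m_A}{m}\sum_{t:\,a_t=B}r_t-\frac{m_B}{m}\sum_{t:\,a_t=A}r_t,
\qquad u=\frac{m_Am_B}{m},
\]
and the sums run over the block. In both cases, show the base policy the first reward of $B$ in the block, if there is one.

\emph{Error.} Given the assignments in a block, $z$ has mean $u(\mu_B-\mu_A)$. It is sub-Gaussian with variance proxy $(m_A^2m_B+m_B^2m_A)/m^2=u$. Lemma~\ref{lem:pool}(i) therefore applies to any fixed optimal arm $a^*$.

In a block with two arms, the largest propensity is $1-q<1-\delta$. So the rule can declare $B$ only when all other arms have been removed. A suboptimal declaration requires the removal of $a^*$, and has probability at most $\alpha'$.

\emph{Regret.} In a block with two arms, condition on the past. Then $\bE u=(m-1)q(1-q)$ and $\bE z^2\le\bE(u+4u^2)\le m^2$. The expected regret of the block is
\[
m\Delta_B+mq(\mu_B-\mu_A)=m\Delta_B+\frac{m}{(m-1)(1-q)}\,\bE z.
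\]
Let $n=\lceil T/m\rceil$ and $V=n(m-1)q(1-q)$, so that
\[
\tfrac12Tq(1-q)\le V\le(T+m)q(1-q).
\]
Each block shows the base policy a reward with conditional probability at least $1/2$. Over $n$ blocks, the terms $m\Delta_B$ therefore contribute at most $2mC_0\sqrt{Kn}$. Taking expectations in Lemma~\ref{lem:pool}(ii) gives, for each $\eta=\lambda^{-k}$,
\begin{equation}\label{eq:block}
\regret(T,\pi)\le\frac{m}{(m-1)(1-q)}\Big[\frac{\eta V}2+\frac{K\log(1/\alpha')+\log(1/w(\eta))}{\eta}\Big]+O(\sqrt{KT}).
\end{equation}

There is a constant $C_1\ge1$, depending only on $m$ and $\lambda$, such that
\[
\log\big(1/w(\lambda^{-k})\big)\le\lambda\ell_T+C_1\qquad\text{whenever }1\le k\le1+\log_\lambda\sqrt{mT}.
\]
Put $H=K\log(1/\alpha')+\lambda\ell_T+C_1$. If $V\le2H$, then $T=O(K+\ell_T)$ and hence $T=O(K)$. In that case the regret is at most $2T=O(\sqrt{KT})$.

Otherwise let $y=\sqrt{2H/V}<1$ and choose $\eta=\lambda^{-k}\in[y/\lambda,y)$. Since $1/y\le\sqrt{mT}$, this $k$ lies in the range above. The bracket in \eqref{eq:block} is then at most $\lambda\sqrt{2HV}$. In both cases,
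\begin{equation}\label{eq:blockfinal}
\regret(T,\pi)\le\frac{m\lambda^{3/2}}{m-1}\sqrt{\frac{2q}{1-q}}\,\sqrt{T\ell_T}+O(\sqrt{KT}).
\end{equation}

\emph{Spending the remaining error.} Let $g=K(\alpha-\alpha')/(K-1)\in(0,1)$. With probability $1-g$, the initial seed selects the block policy. With probability $g$, it selects a uniformly random arm, gives that arm propensity one in round $1$, and then runs the base policy. The second branch has error at most $1-1/K$ and regret $O(\sqrt{KT})$.

The mixture has error at most $g(1-1/K)+\alpha'=\alpha$. Its regret obeys \eqref{eq:blockfinal} with the first term multiplied by
\[
1-g\le1-\frac{K\alpha}{K-1}+2\alpha'.
\]
Take $q$ close to $\delta$, $\lambda$ close to $1$, $m$ large and $\alpha'$ small. These choices can be made independently of $K$ so that the coefficient of $\sqrt{T\ell_T}$ is at most $\kappa+\eps$.\qed

\subsection{Proof of Theorem~\ref{thm:exact}(b)}\label{sec:lower}

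Write $\tau=\tau_\delta$ and $\ell=\ell_T$, and fix $\xi\in(0,1/4)$. Every $o(1)$ below refers to $T\to\infty$ and depends only on $\delta$ and $\xi$. Let $\bP_0$ be the law of the experiment on the Gaussian instance whose means are all zero.

\emph{Step 1: bounding the probability of stopping under a tie.} Give arm $a$ mean $h>0$ and leave the other means at zero. On this instance, the event $\{\tau\le t,\ \hat a\ne a\}$ has probability at most $\alpha$. Over $t$ rounds, the divergence of this law from $\bP_0$ is at most $th^2/2$. Letting $h\to0$ and then $t\to\infty$ gives $\bP_0(\tau<\infty,\ \hat a\ne a)\le\alpha$. Summing over $a$,
\[
\bP_0(\tau<\infty)\le\beta:=\frac{K\alpha}{K-1}.
\]

\emph{Step 2: choosing a scale.} Let $R=\lceil\ell^2\rceil$ and $t_i=\lceil\sqrt T\rceil R^i$. Let $I$ be the largest index with $t_I\le T$. For large $T$ we have $I\ge\log T/(5\log\ell)$. The intervals $(t_{i-1},t_i]$, $1\le i\le I$, are disjoint. One of them, say $(s,t]$ with $s=t/R$, therefore satisfies
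\[
\bP_0(s<\tau\le t)\le1/I.
\]
Let $\bP_1$ be the law on the Gaussian instance with
\[
\mu_1=\delta\Delta,\qquad\mu_a=-(1-\delta)\Delta\ \ (a\ne1),
\qquad\Delta^2=\frac{2(1-2\xi)\ell}{\delta(1-\delta)t}.
\]
Since $t\ge\sqrt T$, these means lie in $[-1,1]$ for large $T$. Each arm other than $1$ has gap $\Delta$. Let $N$ be the number of pulls of those arms in the first $t$ rounds, and let
\[
G=\{N<(1-\xi)\delta t\}.
\]
We show that $\bP_1(G)\le\beta+o(1)$ by splitting according to the value of $\tau$.

\emph{Step 3: late stopping.} On $\{\tau>t\}$ we have $\sum_{i\le t}(1-\pi_{i,1})>\delta t$. The difference $N-\sum_{i\le t}(1-\pi_{i,1})$ is a sum of martingale differences with total variance at most $t/4$. Chebyshev's inequality gives
\[
\bP_1(G,\ \tau>t)\le\frac1{4\xi^2\delta^2t}=o(1).
\]

\emph{Step 4: early stopping.} Over $s$ rounds, the divergence of $\bP_1$ from $\bP_0$ is at most $s\Delta^2/2=O(1/\ell)$. Pinsker's inequality and Step 1 give
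\[
\bP_1(\tau\le s)\le\beta+o(1).
\]

\emph{Step 5: stopping in between.} Over $t$ rounds, the log-likelihood ratio of $\bP_1$ to $\bP_0$ is $Q/2+M$, where
\[
Q=\sum_{i\le t}\mu_{a_i}^2,\qquad M=\sum_{i\le t}\mu_{a_i}(r_i-\mu_{a_i}).
\]
Under $\bP_1$, the variable $M$ has mean zero and variance at most $t\Delta^2=O(\ell)$. Hence $\bP_1(M>\xi\ell)=o(1)$. On $G$ we have $N\le\delta t$. As $\delta<1/2$, it follows that
\[
Q=\Delta^2\big[\delta^2(t-N)+(1-\delta)^2N\big]\le\Delta^2\delta(1-\delta)t=2(1-2\xi)\ell.
\]
On $G\cap\{M\le\xi\ell\}$, the likelihood ratio is therefore at most $e^{(1-\xi)\ell}=(2+\log_2T)^{1-\xi}$. By Step 2,
\[
\bP_1(G,\ s<\tau\le t)\le\frac{(2+\log_2T)^{1-\xi}}{I}+o(1)=o(1).
\]

\emph{Conclusion.} Steps 3--5 give $\bP_1(G^c)\ge1-\beta-o(1)$. On the instance of Step 2,
\begin{align*}
\regret(t,\pi)&\ge(1-\xi)\,\delta t\Delta\,\bP_1(G^c)\\
&\ge(1-\beta-o(1))(1-\xi)\sqrt{1-2\xi}\,\sqrt{\frac{2\delta}{1-\delta}}\,\sqrt{t\ell}.
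\end{align*}
Choosing first $\xi$ and then $T_0$ in terms of $\delta$ and $\eps$ proves part (b).

If the rule ignores a fixed number $t_*$ of initial rounds, only Step 3 changes. The bound $\delta t$ there becomes $\delta(t-t_*)$, and the probability is still $o(1)$. The conclusion then holds with $T_0$ depending also on $t_*$.\qed

\end{document}
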